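\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mb}{\mathcal{M}_b(\Omega)}
\newcommand{\PO}{\mathcal{P}(\Omega)}

\title{$(f,\Gamma)$-Divergences: A Short Proof of the Infimal Convolution Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Birrell, Dupuis, Katsoulakis, Pantazis and Rey-Bellet proved that an $(f,\Gamma)$-divergence is the infimal convolution of an $f$-divergence and an integral probability metric, that the infimum is attained, and that the resulting quantity distinguishes probability measures. We give a short, self-contained proof of their theorem. The optimal intermediate measure is obtained directly, as a linear functional lying below one explicit convex function. A single inequality shows both that this functional is a measure and that it is optimal. No minimax theorem, compactness argument, weak topology or Gibbs variational formula is needed. The proof works on any measurable space and for any nonempty convex set of bounded measurable test functions.
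\end{abstract}

\section{Introduction}

Two standard ways of comparing probability measures are to average a convex function of their likelihood ratio, which gives an $f$-divergence $D_f$, and to maximize a difference of expectations over a class $\Gamma$ of test functions, which gives an integral probability metric (IPM) $W^\Gamma$. Motivated by generative modelling and uncertainty quantification, Birrell, Dupuis, Katsoulakis, Pantazis and Rey-Bellet \cite{BDKPR} combined the two in the $(f,\Gamma)$-divergence
\begin{equation}\label{eq:intro_def}
D_f^\Gamma(Q\|P)=\sup_{g\in\Gamma}\{E_Q[g]-\Lambda_f^P[g]\}\,,\qquad
\Lambda_f^P[g]=\inf_{\nu\in\R}\{\nu+E_P[f^*(g-\nu)]\}\,,
\end{equation}
where $f^*$ is the Legendre transform of $f$. Their main result \cite[Theorem 2.15]{BDKPR} says that, on a Polish space and for admissible $f$ and $\Gamma$,
\begin{equation}\label{eq:intro_formula}
D_f^\Gamma(Q\|P)=\inf_{\eta}\{D_f(\eta\|P)+W^\Gamma(Q,\eta)\}\,,
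\end{equation}
with $\eta$ ranging over probability measures. It also gives the existence of a minimizer, and conditions under which the minimizer is unique and $W^\Gamma$ and $D_f^\Gamma$ vanish only when $Q=P$.

The inequality $\leq$ in \eqref{eq:intro_formula} is Young's inequality. The difficulty is to produce an $\eta$ that gives the reverse inequality. In \cite{BDKPR} this is done by computing the convex conjugate of a sum of two functionals on the bounded continuous functions. That route requires a Gibbs variational formula (itself proved by Lagrange duality), Lusin's theorem, compactness of the sublevel sets of $D_f$, and an argument with nets for the lower semicontinuity of an infimal convolution. A further compactness argument then yields the minimizer.

Several other proofs are available in related settings. Farnia and Tse \cite{FT} treated compactly supported measures, and Dupuis and Mao \cite{DM} treated the Kullback--Leibler (KL) divergence. The closest earlier result is due to Liu and Chaudhuri \cite{LC}. They work on a general measurable space with a convex, shift-invariant class and allow more general $f$, but their infimum runs over finitely additive measures. Their proof combines the Fenchel--Moreau theorem with Ky Fan's minimax theorem. Husain, De Bortoli and Nock \cite{HDN} also use Ky Fan's theorem, and identify the minimizer when an optimal test function exists. Fenchel--Rockafellar duality is used by Terj\'ek \cite{Terjek} for Lipschitz classes on compact spaces, and in \cite{Renyi} for a R\'enyi analogue.

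Our method has classical sources. Obtaining a dual optimizer as a subgradient of a perturbed optimal value is Rockafellar's approach to duality \cite{Rock74}. Up to signs, $\Lambda_f^P$ is the optimized certainty equivalent of Ben-Tal and Teboulle \cite{BT}, and the perturbed value we use is a hedged convex risk measure of the kind studied by Barrieu and El Karoui \cite{BEK}. It is also known that growth or continuity conditions force supporting functionals to be countably additive \cite{Rock71,FS}; Cheridito, Kupper and Tangpi \cite{CKT} derive such representations from the Hahn--Banach theorem. We use these ideas, but none of the duality or representation theorems in those works. Our contribution is the resulting proof:
\begin{enumerate}
\item Formula \eqref{eq:intro_formula} and the existence of a minimizer are proved together, in three short steps organized around the inequality \eqref{eq:key} below.
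\item Apart from convex functions of one real variable and basic integration theory, the only tool is the algebraic Hahn--Banach theorem, whose short proof is included.
\item The sample space needs no topology, and $\Gamma$ need not be closed or consist of continuous functions (Theorem \ref{thm:main}).
\item The Gibbs variational formula, an input in \cite{BDKPR}, is recovered as the case where $\Gamma$ has one element (Corollary \ref{cor:gibbs}).
\end{enumerate}

Section \ref{sec:properties} contains the definitions and statements. Section \ref{sec:interpretation} explains the construction of the minimizer and the role of the hypotheses, and Section \ref{sec:conclusion} concludes. Appendices \ref{app:convex} and \ref{app:fdiv} prove the standard facts we need, and Appendix \ref{app:proofs} proves the theorems.

\section{Definition and Properties of the $(f,\Gamma)$-Divergences}\label{sec:properties}

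\subsection{Notation}

Let $(\Omega,\mathcal{M})$ be a measurable space. We write $\Mb$ for the bounded measurable real functions, $M(\Omega)$ for the finite signed measures and $\PO$ for the probability measures. A set $\Psi\subset\Mb$ is {\bf determining} if any two probability measures that give equal expectations to all $\psi\in\Psi$ coincide. A function of $(Q,P)\in\PO\times\PO$ has the {\bf divergence property} if it takes values in $[0,\infty]$ and vanishes exactly when $Q=P$. Results of \cite{BDKPR} are numbered as in its arXiv version.

\subsection{Background on $f$-Divergences}

For $-\infty\leq a<1<b\leq\infty$, let $\mathcal{F}_1(a,b)$ consist of the convex functions $f:(a,b)\to\R$ with $f(1)=0$. Each is extended to finite endpoints by its limits, and by $+\infty$ outside $[a,b]$. The extension is convex and lower semicontinuous, so its Legendre transform $f^*(y)=\sup_{x\in\R}\{xy-f(x)\}$ satisfies $f^{**}=f$ \cite[Theorem 12.2]{Rock70}. Let $\nu_0$ be the right derivative of $f$ at $1$. Then
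\begin{equation}\label{eq:basic}
f(x)\geq\nu_0(x-1)\,,\qquad f^*(y)\geq y\,,\qquad f^*(\nu_0)=\nu_0\,.
\end{equation}
The first relation is convexity, the second comes from taking $x=1$ in the supremum, and the third follows from the other two. For $\eta,P\in\PO$ set
\[
D_f(\eta\|P)=E_P[f(d\eta/dP)]\ \text{ if }\eta\ll P\,,\qquad D_f(\eta\|P)=\infty\ \text{ otherwise.}
\]
By \eqref{eq:basic}, $D_f(\eta\|P)$ is well defined in $[0,\infty]$, and $E_P[f^*(u)]$ is well defined in $(-\infty,\infty]$ for $u\in\Mb$.

\subsection{General Properties}

As in \cite[Appendix C]{BDKPR}, we allow the first argument of the divergence to be a signed measure.

\begin{definition}
Let $f\in\mathcal{F}_1(a,b)$ and let $\Gamma\subset\Mb$ be nonempty. For $P\in\PO$ and $\mu,\kappa\in M(\Omega)$ put
\begin{align}
D_f^\Gamma(\mu\|P)&=\sup_{g\in\Gamma,\,\nu\in\R}\Big\{\int g\,d\mu-\nu-E_P[f^*(g-\nu)]\Big\}\,,\label{eq:def}\\
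W^\Gamma(\mu,\kappa)&=\sup_{g\in\Gamma}\Big\{\int g\,d\mu-\int g\,d\kappa\Big\}\,.
\end{align}
\end{definition}

The following statement contains the companion result \cite[Theorem 2.8]{BDKPR}. Only Part 1 is used in the proof of the main theorem. The other parts are included for completeness, with a condensed form of the original argument.

\begin{theorem}\label{thm:general}
Let $f\in\mathcal{F}_1(a,b)$ and let $\Gamma\subset\Mb$ be nonempty.
\begin{enumerate}
\item $D_f^\Gamma(\mu\|P)\leq D_f(\eta\|P)+W^\Gamma(\mu,\eta)$ for all $\mu\in M(\Omega)$ and $\eta,P\in\PO$.
\item $D_f^\Gamma$ is convex on $\PO\times\PO$.
\item If $\Gamma$ contains a constant, then $D_f^\Gamma\geq0$ on $\PO\times\PO$.
\item Let $f^*$ be finite near $\nu_0$ and differentiable at $\nu_0$. Suppose there is a nonempty determining set $\Psi$ such that each $\psi\in\Psi$ admits $c\in\R$ with $c+\epsilon\psi\in\Gamma$ whenever $|\epsilon|$ is small enough. Then $D_f^\Gamma$ and $W^\Gamma$ have the divergence property.
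\end{enumerate}
\end{theorem}

\subsection{The Infimal Convolution Formula}

The conditions on $f$ in the next definition are those of \cite[Definition 2.14]{BDKPR}.

\begin{definition}
A function $f\in\mathcal{F}_1(a,b)$ is {\bf admissible} if $f^*$ is finite on $\R$ and $\lim_{y\to-\infty}f^*(y)<\infty$. It is {\bf strictly admissible} if, in addition, it is not affine on any neighborhood of $1$. A set $\Gamma\subset\Mb$ is {\bf separating} if $0\in\Gamma$ and there is a determining set $\Psi$ such that each $\psi\in\Psi$ admits $c\in\R$ and $\epsilon>0$ with $c\pm\epsilon\psi\in\Gamma$.
\end{definition}

We can now state the main theorem, which is proved in Appendix \ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $f$ be admissible and let $\Gamma\subset\Mb$ be nonempty and convex. Let $P\in\PO$ and $\mu\in M(\Omega)$.
\begin{enumerate}
\item Infimal convolution:
\begin{equation}\label{eq:main}
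D_f^\Gamma(\mu\|P)=\inf_{\eta\in\PO}\{D_f(\eta\|P)+W^\Gamma(\mu,\eta)\}\,.
\end{equation}
Hence, if $0\in\Gamma$ and $Q\in\PO$, then $0\leq D_f^\Gamma(Q\|P)\leq\min\{D_f(Q\|P),W^\Gamma(Q,P)\}$.
\item Existence and uniqueness: If $D_f^\Gamma(\mu\|P)<\infty$, the infimum is attained at some $\eta_*\in\PO$, and $\eta_*$ is unique when $f$ is strictly convex.
\item If $\Gamma$ is separating, then $W^\Gamma$ has the divergence property.
\item If $\Gamma$ is separating and $f$ is strictly admissible, then $D_f^\Gamma$ has the divergence property.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite{BDKPR}, $\Omega$ is Polish and an admissible $\Gamma$ is a weakly closed convex set of bounded continuous functions containing $0$. A strictly admissible $\Gamma$ is moreover separating. Thus Theorem \ref{thm:main} contains all four parts of \cite[Theorem 2.15]{BDKPR}, as well as the signed-measure version in Appendix C of that paper. We regard the added generality as a by-product: for $\mu\in\PO$, formula \eqref{eq:main} could also be deduced by applying \cite{LC} to $\Gamma+\R$ and then arguing as in Step 2 of our proof. Table \ref{tab:related} compares the tools used in the different approaches.
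\end{remark}

\begin{table}[ht]
\centering\small
\caption{Proofs of \eqref{eq:intro_formula} and of its close variants.}\label{tab:related}
\begin{tabular}{p{3.2cm}p{4.6cm}p{6.8cm}}
\toprule
Paper & Setting & Principal tools\\
\midrule
Birrell et al.\ \cite{BDKPR} & Polish space; closed convex class of continuous functions & Conjugate of a sum, Lagrange duality, theorems of Lusin and Prohorov, nets\\
Liu--Chaudhuri \cite{LC} & Measurable space; finitely additive $\eta$ & Fenchel--Moreau on $\Mb$, conjugates of integral functionals, Ky Fan's theorem\\
Terj\'ek \cite{Terjek} & Compact metric space; Lipschitz class & Duality of measures and Lipschitz functions, conjugate of $D_f$, Fenchel--Rockafellar\\
Husain et al.\ \cite{HDN} & Compact space; differentiable, strictly convex $f$ & Explicit Gibbs optimizer, compactness, Ky Fan's theorem\\
This paper & Measurable space; convex class & Algebraic Hahn--Banach, monotone convergence\\
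\bottomrule
\end{tabular}
\end{table}

Taking $\Gamma=\{g\}$ and $\mu=0$ in Parts 1 and 2 gives the Gibbs variational formula of \cite{BT} for admissible $f$, with attainment.

\begin{corollary}\label{cor:gibbs}
If $f$ is admissible, $P\in\PO$ and $g\in\Mb$, then
\[
\Lambda_f^P[g]=\max_{\eta\in\PO}\{E_\eta[g]-D_f(\eta\|P)\}\,.
\]
\end{corollary}

\section{Supporting-Functional Interpretation of the Intermediate Measure}\label{sec:interpretation}

Work under the hypotheses of Theorem \ref{thm:main}, and suppose that $d=D_f^\Gamma(\mu\|P)$ is finite. Perturb the test function by $v\in\Mb$, but only in the term that involves $P$, and record the resulting loss in the optimal value:
\begin{equation}\label{eq:p}
p(v)=d+\inf_{g\in\Gamma,\,\nu\in\R}\Big\{\nu+E_P[f^*(g+v-\nu)]-\int g\,d\mu\Big\}\,.
\end{equation}
This function is finite and convex, and $p(0)=0$, so it lies above some linear functional. The proof of Theorem \ref{thm:main} shows that every such functional is the expectation under a minimizer of \eqref{eq:main}.

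Conversely, let $\eta_*$ be a minimizer. By Lemma \ref{lem:var}, the expression in braces in \eqref{eq:p} is at least
\[
E_{\eta_*}[g+v]-D_f(\eta_*\|P)-\int g\,d\mu\ \geq\ E_{\eta_*}[v]-D_f(\eta_*\|P)-W^\Gamma(\mu,\eta_*)\ =\ E_{\eta_*}[v]-d\,,
\]
so $E_{\eta_*}[v]\leq p(v)$. The optimal intermediate measures are therefore exactly the subgradients of $p$ at $0$. Unlike the descriptions in \cite[Section 3]{BDKPR} and \cite{HDN}, this one does not presuppose an optimal test function.

\subsection{Examples: The Role of the Hypotheses}

Formula \eqref{eq:main} has three hypotheses. Each has a specific role in the proof, and none can simply be omitted.

\begin{enumerate}
\item \emph{Convexity of $\Gamma$ makes $p$ convex.} On $\{0,1\}$ take $P$ uniform, $Q(\{1\})=3/4$, $\Gamma=\{0,\,4\cdot1_{\{1\}}\}$ and $f(x)=x\log x$, so that $\Lambda_f^P[g]=\log E_P[e^g]$. Since $3<\log((1+e^4)/2)$, we have $D_f^\Gamma(Q\|P)=0$. But $D_f(\eta\|P)+\max\{0,3-4\eta(\{1\})\}$ is a continuous, strictly positive function of $\eta(\{1\})\in[0,1]$, so its infimum is positive.

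\item \emph{The condition at $-\infty$ makes the functional positive.} On $\{-1,0,1\}$ take $P$ uniform, $Q=\delta_1$, $\Gamma=\{x\mapsto cx:c\in\R\}$ and $f(x)=x^2-1$ on all of $\R$. The IPM term is finite only at $\eta=Q$, so the infimum equals $D_f(Q\|P)=2$. The signed density $h(x)=1+3x/2$ satisfies $E_P[uh]=E_Q[u]$ for all affine $u$. Young's inequality then gives $D_f^\Gamma(Q\|P)\leq E_P[f(h)]=3/2$.

\item \emph{Finiteness of $f^*$ makes the functional a measure with a density.} On $[0,1]$ take $P$ uniform, $Q=\delta_0$, $\Gamma=C([0,1])$ and $f(x)=|x-1|$ on $(0,\infty)$. Again only $\eta=Q$ has a finite IPM term, so the infimum is $\infty$. However, $f^*\geq-1$, and a continuous $u$ with $E_P[f^*(u)]<\infty$ satisfies $u\leq1$. Hence $D_f^\Gamma(Q\|P)\leq2$.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

The intermediate measure in the infimal convolution formula can be read off from the definition of the $(f,\Gamma)$-divergence. Two choices keep the argument short. We support the perturbed value \eqref{eq:p} at a single point, so there is no minimizing sequence whose limit must be found. We also perturb by all bounded measurable functions, even when $\Gamma$ consists of continuous ones, so indicator functions are available and no approximation by continuous functions is required.

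\appendix

\section{Properties of Convex Functions}\label{app:convex}

We use two elementary observations.

First, \emph{if $f$ is admissible then $f^*$ is continuous and nondecreasing}. It is continuous because it is convex and finite on $\R$. If one of its chords had negative slope, convexity would force $f^*(y)\to\infty$ as $y\to-\infty$.

Second, \emph{partial infima preserve convexity}. Let $X$ be a real vector space, $K$ a nonempty convex set and $F:X\times K\to\R$ jointly convex. Then $x\mapsto\inf_{k\in K}F(x,k)\in[-\infty,\infty)$ is convex. To see this, write the convexity inequality for $F$ at $(x_0,k_0)$ and $(x_1,k_1)$, and take the infimum over $k_0$ and $k_1$.

The next lemma is a textbook form of the Hahn--Banach theorem \cite[Theorem III.5]{RS}.

\begin{lemma}\label{lem:HB}
Let $X$ be a real vector space and let $p:X\to\R$ be convex with $p(0)=0$. Then there is a linear $\ell:X\to\R$ with $\ell\leq p$.
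\end{lemma}
\begin{proof}
Order by extension the linear functionals that are defined on a subspace and bounded above there by $p$. Zorn's lemma gives a maximal one, $\ell:Y\to\R$. Suppose $z\notin Y$. The function $\phi(t)=\inf_{y\in Y}\{p(y+tz)-\ell(y)\}<\infty$ is convex with $\phi(0)=0$, and it is finite because $\phi(t)+\phi(-t)\geq0$. So it has a supporting line $\phi(t)\geq st$. Then $y+tz\mapsto\ell(y)+st$ extends $\ell$ and stays below $p$, contradicting maximality.
\end{proof}

\section{Properties of the Classical $f$-Divergences}\label{app:fdiv}

Both lemmas here are well known; see \cite{BK,NWJ} for the first and \cite{LV} for the second.

\begin{lemma}\label{lem:var}
Let $f\in\mathcal{F}_1(a,b)$ and $\eta,P\in\PO$ with $\eta\ll P$. Then
\[
\sup_{u\in\Mb}\{E_\eta[u]-E_P[f^*(u)]\}\leq D_f(\eta\|P)\,,
\]
and equality holds if $f$ is admissible.
\end{lemma}
\begin{proof}
Let $h=d\eta/dP$. Integrating Young's inequality $uh-f^*(u)\leq f(h)$ gives the bound. Now let $f$ be admissible and enumerate the rationals as $y_1,y_2,\dots$. Since $f^*$ is continuous and $f^{**}=f$,
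\[
F_n=\max_{k\leq n}\{y_kh-f^*(y_k)\}\nearrow f(h)\,.
\]
At each point let $u_n$ be the first $y_k$ attaining the maximum. Then $u_n$ is a measurable simple function and $E_\eta[u_n]-E_P[f^*(u_n)]=E_P[F_n]$. As $F_1\in L^1(P)$, monotone convergence gives $E_P[F_n]\to D_f(\eta\|P)$.
\end{proof}

\begin{lemma}\label{lem:div}
If $f\in\mathcal{F}_1(a,b)$ is not affine on any neighborhood of $1$ and $D_f(\eta\|P)=0$, then $\eta=P$.
\end{lemma}
\begin{proof}
The function $\tilde f(x)=f(x)-\nu_0(x-1)$ is convex and nonnegative. Its zero set is an interval that contains $1$, but not in its interior. With $h=d\eta/dP$ we have $E_P[\tilde f(h)]=0$, so either $h\geq1$ $P$-a.s.\ or $h\leq1$ $P$-a.s. Since $E_P[h]=1$, it follows that $h=1$ $P$-a.s.
\end{proof}

\section{Proofs of the Properties of $(f,\Gamma)$-Divergences}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:general}]\leavevmode
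\begin{enumerate}
\item We may assume $\eta\ll P$. For $g\in\Gamma$ and $\nu\in\R$, Lemma \ref{lem:var} gives $E_\eta[g]-\nu-E_P[f^*(g-\nu)]\leq D_f(\eta\|P)$. Add $\int g\,d\mu-E_\eta[g]\leq W^\Gamma(\mu,\eta)$ and take the supremum over $g$ and $\nu$.

\item By \eqref{eq:def}, $D_f^\Gamma$ is a supremum of affine functions of $(Q,P)$.

\item If the constant $c$ is in $\Gamma$, the choice $g=c$, $\nu=c-\nu_0$ in \eqref{eq:def} has value $\nu_0-f^*(\nu_0)=0$.

\item The class $\Gamma$ contains a constant, so Parts 1 and 3 give $0\leq D_f^\Gamma(Q\|P)\leq W^\Gamma(Q,P)$, and both vanish when $Q=P$. If $Q\neq P$, pick $\psi\in\Psi$ with $E_Q[\psi]\neq E_P[\psi]$. By \eqref{eq:basic}, $r(y)=f^*(\nu_0+y)-\nu_0-y$ attains its minimum value $0$ at $y=0$, so $r(y)=o(|y|)$. Taking $g=c+\epsilon\psi$ and $\nu=c-\nu_0$ gives
\[
D_f^\Gamma(Q\|P)\geq\epsilon(E_Q[\psi]-E_P[\psi])-E_P[r(\epsilon\psi)]\,.
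\]
Since $\psi$ is bounded, the right side is positive for small $\epsilon$ of the appropriate sign.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]\leavevmode
\begin{enumerate}
\item Put $d=D_f^\Gamma(\mu\|P)$. Since $f^*$ is continuous and $\Gamma$ is nonempty, $d>-\infty$. By Part 1 of Theorem \ref{thm:general}, it suffices to assume $d<\infty$ and find $\eta_*\in\PO$ with $D_f(\eta_*\|P)+W^\Gamma(\mu,\eta_*)\leq d$.

\emph{Step 1: A linear functional.} For $v\in\Mb$ let, as in \eqref{eq:p},
\[
p(v)=d+\inf_{g\in\Gamma,\,\nu\in\R}\Big\{\nu+E_P[f^*(g+v-\nu)]-\int g\,d\mu\Big\}\,.
\]
By \eqref{eq:def}, $p(0)=0$, and shifting $\nu$ shows that $p(c)=c$ for every constant $c$. Because $f^*$ is nondecreasing, so is $p$, and hence $\inf v\leq p(v)\leq\sup v$. In particular $p$ is finite. It is convex, being a partial infimum of a jointly convex function. Lemma \ref{lem:HB} gives a linear $\ell\leq p$ on $\Mb$. Applying this bound to $v$ and to $-v$ yields
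\begin{equation}\label{eq:mean}
\inf v\leq\ell(v)\leq\sup v\,.
\end{equation}
Applying it to $v=u-g$, and bounding the infimum by its value at $(g,0)$, yields
\begin{equation}\label{eq:key}
\Big(\ell(u)-E_P[f^*(u)]\Big)+\Big(\int g\,d\mu-\ell(g)\Big)\leq d
\qquad\text{for all }u\in\Mb,\ g\in\Gamma.
\end{equation}

\emph{Step 2: It is a measure.} By \eqref{eq:mean}, the finitely additive set function $\eta_*(A)=\ell(1_A)$ is nonnegative and has total mass $1$. Fix one $g\in\Gamma$ and take $u=t1_A$ in \eqref{eq:key}, with $t>0$. This gives
\[
t\,\eta_*(A)\leq C+\big(f^*(t)-f^*(0)\big)P(A)\,,
\]
where $C=d+f^*(0)+\ell(g)-\int g\,d\mu$ depends on neither $t$ nor $A$. Thus $P(A_n)\to0$ implies $\limsup_n\eta_*(A_n)\leq C/t$ for every $t>0$, that is, $\eta_*(A_n)\to0$. Taking $A_n\searrow\emptyset$ shows that $\eta_*$ is countably additive. Taking every $A_n$ equal to one $P$-null set shows that $\eta_*\ll P$. The functionals $\ell$ and $E_{\eta_*}$ agree on simple functions. By \eqref{eq:mean} and uniform approximation, they agree on $\Mb$.

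\emph{Step 3: It is optimal.} Substitute $\ell=E_{\eta_*}$ in \eqref{eq:key} and take the suprema over $u$ and $g$ separately. The first is $D_f(\eta_*\|P)$ by Lemma \ref{lem:var}, and the second is $W^\Gamma(\mu,\eta_*)$ by definition. Hence
\[
D_f(\eta_*\|P)+W^\Gamma(\mu,\eta_*)\leq d\,,
\]
which proves \eqref{eq:main}.

For $\mu=Q\in\PO$, the two upper bounds follow by choosing $\eta=Q$ and $\eta=P$. If $0\in\Gamma$, then $W^\Gamma\geq0$, and so $D_f^\Gamma\geq0$.

\item The measure $\eta_*$ just constructed is a minimizer. Suppose $f$ is strictly convex on $(a,b)$. It is then strictly convex on $\{f<\infty\}$, since otherwise it would be affine on a nontrivial segment. Let $\eta_0\neq\eta_1$ be two minimizers. Both have finite $f$-divergence from $P$, and their densities differ on a set of positive $P$-measure. Hence
\[
D_f\big(\tfrac12(\eta_0+\eta_1)\,\big\|\,P\big)<\tfrac12D_f(\eta_0\|P)+\tfrac12D_f(\eta_1\|P)\,.
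\]
As $W^\Gamma(\mu,\cdot)$ is convex, the midpoint gives a value smaller than $d$ in \eqref{eq:main}, which is impossible.

\item We have $W^\Gamma\geq0$ and $W^\Gamma(P,P)=0$. If $c\pm\epsilon\psi\in\Gamma$, then $W^\Gamma(Q,P)\geq\epsilon\,|E_Q[\psi]-E_P[\psi]|$. So $W^\Gamma(Q,P)=0$ forces $Q$ and $P$ to agree on the determining set $\Psi$, and $Q=P$.

\item Part 1 gives $D_f^\Gamma\geq0$ and $D_f^\Gamma(P\|P)=0$. If $D_f^\Gamma(Q\|P)=0$, then Part 2 provides $\eta_*$ with $D_f(\eta_*\|P)=W^\Gamma(Q,\eta_*)=0$. Lemma \ref{lem:div} gives $\eta_*=P$, and Part 3 gives $Q=\eta_*$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
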